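# The Critical Rates of the Forced Saddle Node Normal Form Are Summable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the saddle node normal form $\dot x=\lambda-g(\kappa t)-x^2$, $x(0)=\mu$, with a bounded and integrable forcing $g$ applied at rate $\kappa$. For $\mu>0$, the critical rate is known to be unique, and uniqueness was expected for all $\mu>-\sqrt\lambda$. We determine which sets of critical rates occur for $-\sqrt\lambda<\mu<0$. The sum of all critical rates, counted with multiplicity, is at most $\|g\|_1/(\sqrt\lambda+\mu)$, and the constant is optimal. Conversely, every nonempty summable family of positive numbers is exactly the family of critical rates of a continuous forcing with $0<g<\lambda$. Forcings that exceed $\lambda$ on a set of positive measure have a finite and odd number of critical rates, counted with multiplicity, and every set of odd cardinality occurs. Consequently, for these initial states, a recent reformulation of the optimal control problem can miss the optimal control, whichever critical rate is selected, provided the selection respects time rescaling.

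## 1 Introduction

Whether a system near a saddle node bifurcation survives a transient forcing depends on how quickly the forcing is applied. Tipping and recovery are separated by critical rates, at which the trajectory converges to the unstable equilibrium.

Beekmann and Lux-Gottschalk [1] build an approach to optimal control on these rates. For the normal form $\dot x=\lambda-g(\kappa t)-x^2$ with $x(0)=\mu>0$, they prove that the critical rate is unique [1, Cor. 3.13], and use it to remove the dynamical constraint from the control problem. They expect uniqueness to persist for $\mu>-\sqrt\lambda$ [1, Rem. 3.12 and Sec. 6]. This range includes late interventions, where the state has passed the fold point $x=0$ but would still recover without forcing. For $g\ge0$ and $|\mu|<\sqrt\lambda$, they also show that no critical rate exceeds

$$\tilde{\mathcal K}(g):=\frac{\|g\|_1}{\sqrt\lambda+\mu}$$

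[1, Thm. 3.10]. Their closed form control is derived from this bound.

In other models, critical rates need not be unique. Examples with two critical rates appear in [2, 3], and several tipping windows were found in [4] for a quadratic equation with an additional persistent forcing. In chaotic systems, there is numerical evidence for infinite and even fractal sets of critical rates [5, 6]. The rigorous estimates in [7, 8] locate a single transition or decide whether a given rate tips. We are not aware of an earlier inequality that constrains all critical rates of a forcing jointly.

In this paper, we ask which sets of rates can be the critical rates of one forcing. For every $\mu\in(-\sqrt\lambda,0)$, the answer is: exactly the summable ones. In particular, the expected uniqueness fails. The bound of [1], on the other hand, holds in a stronger form, since $\tilde{\mathcal K}(g)$ bounds the *sum* of all critical rates, for forcings of either sign.

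This resembles the sharp Lieb–Thirring inequality of Hundertmark, Lieb and Thomas [9], where a bound for one eigenvalue extends to a sum over all of them. Inequalities of Lieb–Thirring type for the self-adjoint spectrum of indefinite strings are due to Eckhardt and Kostenko [10]. Our problem also leads to a string, but the boundary condition depends on the spectral parameter and every critical rate belongs to a positive solution. We follow the classical idea of deriving sum rules from the analyticity of scattering coefficients [10, 11, 12]. The additional ingredient is a multiplier that gives the sharp $L^1$ bound in the presence of poles. For the converse, we iterate a classical Darboux transformation, a form of Richards' transformation [13]; see [14] for Darboux chains of strings and [15] for related modifications of reflection coefficients. Our contribution there is an estimate that controls infinitely many steps.

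In Section 2, we formulate the problem. Section 3 identifies the critical rates with zeros of an analytic function. Section 4 contains the bound on their sum, and Section 5 the construction of forcings with prescribed critical rates. In Section 6, we return to the control problem. Two technical proofs are given in the Appendix.

### Notation

- $\mathbb R^+:=[0,\infty)$, and $\mathscr L$ is the space of real functions in $L^1(\mathbb R^+)\cap L^\infty(\mathbb R^+)$.
- Norms and integrals without a stated domain are taken over $\mathbb R^+$.
- $\mathbb H:=\{s\in\mathbb C:\operatorname{Re}s>0\}$.
- A *family* is a finite or countable list in which repetitions are allowed.

## 2 Problem setup

Throughout, fix $\lambda>0$ and $\mu\in(-\sqrt\lambda,0)$. For $g\in\mathscr L$ and $\kappa>0$, consider

$$\dot x(t)=\lambda-g(\kappa t)-x(t)^2,\qquad x(0)=\mu.\tag{2.1}$$

As in [1], we distinguish three cases, which are exhaustive by Proposition 3.2 below:

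- **Case A:** $x(t)\to\sqrt\lambda$ as $t\to\infty$.
- **Case B:** $x(t)\to-\sqrt\lambda$ as $t\to\infty$. Then $\kappa$ is a *critical rate* of $g$.
- **Case C:** $x$ diverges to $-\infty$ in finite time. Then $g$ *tips* at rate $\kappa$.

We say that $g$ *overshoots* if $\{g>\lambda\}$ has positive measure.

**Problem 1.** Which families $(\kappa_j)$ are the critical rates of some $g\in\mathscr L$, and how large must $\|g\|_1$ be?

It is convenient to put

$$X(t):=\frac{x(t/\kappa)}{\sqrt\lambda},\qquad s:=\frac{\sqrt\lambda}{\kappa},\qquad q:=\frac g\lambda,\qquad c:=-\frac{\mu}{\sqrt\lambda}\in(0,1),\qquad r:=\frac{1+c}{1-c}>1.$$

Then (2.1) becomes

$$X'=s\,(1-q(t)-X^2),\qquad X(0)=-c.\tag{2.2}$$

We call $s$ a *critical value* if $\sqrt\lambda/s$ is a critical rate. In these variables, the inequality $\sum_j\kappa_j\le\tilde{\mathcal K}(g)$ reads

$$\sum_j\frac1{s_j}\le\frac{\|q\|_1}{1-c}=\frac{r+1}{2}\,\|q\|_1.\tag{2.3}$$

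## 3 Critical rates as zeros of an analytic function

The substitution $X=y'/(sy)$ turns the differential equation in (2.2) into $y''=s^2(1-q)y$. In Section 3.1, we recall the construction of its decaying solution. In Section 3.2, we read off Cases A, B and C from this solution.

### 3.1 The decaying solution

Let $\nu$ be either the measure $q\,dt$ or a finite real combination of point masses in $(0,\infty)$. Let $M>0$ bound its total variation. For $s\in\overline{\mathbb H}$, consider

$$\psi(t,s)=1-\frac s2\int_{(t,\infty)}\big(1-e^{-2s(\tau-t)}\big)\psi(\tau,s)\,d\nu(\tau).\tag{3.1}$$

The $n$-th term of the iteration series is bounded by $(|s|M)^n/n!$. Hence (3.1) has a unique bounded solution, and $|\psi|\le e^{|s|M}$. It is analytic in $s\in\mathbb H$ and continuous in $s\in\overline{\mathbb H}$, uniformly in $t$. Its time derivative is

$$\psi'(t,s)=s^2\int_{(t,\infty)}e^{-2s(\tau-t)}\psi(\tau,s)\,d\nu(\tau).$$

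Thus $\psi$ is Lipschitz in $t$, and $\psi\to1$, $\psi'\to0$ as $t\to\infty$. The function $\phi:=e^{-st}\psi$ solves $\phi''=s^2\phi-s^2\phi\,\nu$. Define

$$a(s):=1-\frac s2\int\psi\,d\nu,\qquad b(s):=\frac s2\int e^{-2s\tau}\psi\,d\nu,\qquad D:=a-rb.$$

Then $a(0)=D(0)=1$ and $b(0)=0$. The initial data of $\phi=\phi(\cdot,s)$ satisfy

$$\phi(0)=a+b,\qquad \phi'(0)=s(b-a),\qquad \phi'(0)+cs\,\phi(0)=-(1-c)\,sD.\tag{3.2}$$

For $s\in\mathbb H$, integration by parts gives

$$\int|\phi'|^2dt+s^2\int|\phi|^2dt-s^2\int|\phi|^2d\nu=-\phi'(0)\overline{\phi(0)}.\tag{3.3}$$

**Lemma 3.1.** *Let $s>0$. If $D(s)=0$, then $1/s\le M/(1-c)$. If $a(s)=0$, then $1/s\le M/2$.*

*Proof.* By (3.2), $\phi'(0)=\theta s\phi(0)$ with $\theta=-c$ or $\theta=1$, respectively. Let $\phi^2$ attain its maximum at $t_0$. Integrating $\phi'^2+s^2\phi^2\ge s|(\phi^2)'|$ and using (3.3), we obtain

$$s^2M\phi(t_0)^2\ge s^2\!\int\phi^2d\nu\ge2s\phi(t_0)^2-(1-\theta)s\phi(0)^2\ge(1+\theta)s\,\phi(t_0)^2.\qquad\square$$

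### 3.2 Characterisation of the three cases

Now let $\nu=q\,dt$. For $s>0$ and real $f\in H^1(\mathbb R^+)$, set

$$Q_s[f]:=\int f'^2+s^2(1-q)f^2\,dt.$$

If $f\ne0$, then $s^{-2}Q_s[f]$ is strictly decreasing in $s$. If $X$ is any bounded solution on $\mathbb R^+$ of the differential equation in (2.2), then integration by parts shows

$$Q_s[f]=\int(f'-sXf)^2dt-sX(0)f(0)^2.\tag{3.4}$$

**Proposition 3.2.** *There is $s_*\in(0,\infty]$ such that, for $s>0$, the function $\phi(\cdot,s)$ is positive on $\mathbb R^+$ if and only if $s<s_*$. Moreover:*

*(i) For $s<s_*$, the system is in Case A, B or C according as $D(s)$ is positive, zero or negative. For $s\ge s_*$, it is in Case C.*

*(ii) If $g$ overshoots, then $s_*<\infty$. If $s_*<\infty$, then $D(s_*)<0$.*

*(iii) If $s$ is a critical value, then $a>0$ on $[0,s]$.*

*Proof.* The set $P$ of all $s>0$ with $\phi(\cdot,s)>0$ is open and contains all small $s$. Let $s\in P$. Applying (3.4) with $X=\phi'/(s\phi)$ gives $Q_s[f]\ge0$ whenever $f(0)=0$. Suppose that $\phi(t_0,p)=0$ for some $p<s$. Then $f:=\phi(\cdot,p)\mathbb 1_{[t_0,\infty)}$ satisfies $f(0)=0$ and $Q_p[f]=0$. Hence $Q_s[f]<0$, a contradiction. Thus $P=(0,s_*)$.

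(i) Let $y$ solve the linear equation with $y(0)>0$ and $y'(0)=-cs\,y(0)$. Case C holds if and only if $y$ has a zero. For $s<s_*$, (3.2) shows that we can take

$$y=\phi\Big(1+\eta\int_0^t\phi^{-2}\Big),\qquad\eta:=(1-c)\,s\,\phi(0)D(s).$$

If $\eta<0$, then $y$ has a zero. If $\eta=0$, then $X=\phi'/(s\phi)\to-1$. If $\eta>0$, then $y>0$, and $\phi^2\int_0^t\phi^{-2}\to1/(2s)$ gives $X\to1$.

For $s\ge s_*$, let $t_0$ be the last zero of $\phi$. If $y(t_0)\ne0$, then $(y/\phi)'$ is a nonzero multiple of $\phi^{-2}$, whose integral diverges at both ends of $(t_0,\infty)$. So $y$ has a zero in any case.

(ii) If $g$ overshoots, there is $f\in C_c^\infty(0,\infty)$ with $\int(1-q)f^2<0$. Then $Q_s[f]<0$ for large $s$, so $s_*<\infty$. If $s_*<\infty$, then $\phi(\cdot,s_*)$ is nonnegative and has a zero. This zero cannot be double, so $\phi(0)=0<\phi'(0)$. Now (3.2) gives $D(s_*)<0$.

(iii) By (3.4), $Q_s[f]\ge csf(0)^2\ge0$ for all $f$. If $a(p)=0$ with $0<p\le s$, then $f:=\phi(\cdot,p)$ satisfies $Q_p[f]=-pf(0)^2<0$ by (3.2) and (3.3). Hence $Q_s[f]<0$, a contradiction. $\square$

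**Definition 3.3.** The *multiplicity* of a critical rate $\kappa$ is the order of the zero of $D$ at $\sqrt\lambda/\kappa$. Critical rates and critical values are always listed with multiplicity.

The zeros of $D$ do not accumulate in $[0,\infty)$, so we can order the critical values as $s_1\le s_2\le\dots$. By Proposition 3.2, a noncritical rate tips if and only if an odd number of critical rates lie above it. The family of critical rates therefore determines the case for every $\kappa$.

**Remark 3.4.** For $\mu=0$, there is still at most one critical rate. Indeed, if $p<s$ were both critical values, then $Q_p[\phi(\cdot,p)]=0$ and $Q_s\ge0$, contradicting strict monotonicity.

## 4 Summability of the critical rates

**Theorem 4.1.** *Let $-\sqrt\lambda<\mu<0$ and $g\in\mathscr L$. The critical rates of $g$, counted with multiplicity, satisfy*

$$\sum_j\kappa_j\le\frac{\|g\|_1}{\sqrt\lambda+\mu}.$$

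*The constant cannot be lowered, even for $g\ge0$.*

In particular, the $j$-th largest critical rate is at most $\tilde{\mathcal K}(g)/j$.

The idea is that the critical values are zeros of $1-rR$, where $R:=b/a$ is the reflection coefficient. On the imaginary axis, $R$ is controlled by $M$, and this limits the zeros. Each pole of $R$ weakens the estimate, but every pole after the first is compensated by a real zero that is not a critical value.

We carry this out for point masses and then pass to the limit. The proofs of the next two lemmas are in the Appendix.

**Lemma 4.2.** *Let $\nu$ be a finite real combination of point masses in $(0,\infty)$, with total variation at most $M$. Then $a$ and $b$ are entire functions without common zeros, and:*

*(i) For $\omega\in\mathbb R$, we have $a(i\omega)\ne0$ and $|R(i\omega)|\le|\omega|M/2$.*

*(ii) $R$ has finitely many poles $p_1<\dots<p_m$ in $\overline{\mathbb H}$, all real and positive. The principal part at $p_n$ is $\rho_n/(p_n-s)$ with $\rho_n>0$.*

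*(iii) $R$ is bounded on $\overline{\mathbb H}$ outside any neighbourhood of these poles.*

**Lemma 4.3.** *Let $q\in\mathscr L$. There are finite real combinations $\nu_N$ of point masses in $(0,\infty)$, with total variation at most $\|q\|_1$, whose coefficients $a_N,b_N$ converge to those of $q\,dt$ uniformly on bounded subsets of $\overline{\mathbb H}$.*

The main step is the following estimate. We put $p_1:=\infty$ if $R$ has no poles in $\overline{\mathbb H}$.

**Proposition 4.4.** *In the setting of Lemma 4.2, let $L\ge rM/2$ and $\beta:=rR(1/L)$. Let $z_1,\dots,z_k$ be zeros of $D$ in $\mathbb H\setminus[p_1,\infty)$, each listed at most as often as its order. Then*

$$\sum_{j=1}^k\operatorname{Re}\frac1{z_j}\le\frac{1+\beta}2\,L+\frac1{p_1}.$$

*Proof.* Since $r>1$, Lemma 3.1 gives $1/L<2/M\le p_1$. Hence $\beta$ is a finite real number, and

$$\gamma_n:=\frac{r\rho_n}{L^2p_n^2-1}>0.$$

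Define

$$H(s):=\frac{\beta Ls-rR(s)}{1-L^2s^2}-\sum_{n=1}^m\frac{2\gamma_ns}{p_n^2-s^2},\qquad G(s):=\frac{1-rR(s)}{1+Ls}\,e^{-H(s)}\prod_{n=1}^m\frac{p_n-s}{p_n+s}.$$

The choice of $\beta$ removes the singularity of $H$ at $1/L$, and the choice of $\gamma_n$ removes the one at $p_n$. By Lemma 4.2, $H$ and $G$ are therefore analytic near $\overline{\mathbb H}$ and bounded on it.

For $s=i\omega$, we have $\operatorname{Re}H=-r\operatorname{Re}R/(1+L^2\omega^2)$ and $r|R|\le L|\omega|$. Thus

$$\left|\frac{1-rR}{1+Ls}\right|^2\le\frac{1-2r\operatorname{Re}R+L^2\omega^2}{1+L^2\omega^2}=1+2\operatorname{Re}H\le e^{2\operatorname{Re}H},$$

and so $|G|\le1$ on the imaginary axis.

The $z_j$ are zeros of $1-rR=D/a$, because $a$ and $b$ have no common zeros. In addition, $R$ runs from $-\infty$ to $+\infty$ on each interval $(p_n,p_{n+1})$, so $1-rR$ has a zero $\zeta_n$ there. Let $Z$ be the list $z_1,\dots,z_k,\zeta_1,\dots,\zeta_{m-1}$. We divide $G$ by the corresponding Blaschke factors and apply the maximum principle for bounded analytic functions on a half-plane. This yields

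$$|G(s)|\le\prod_{z\in Z}\left|\frac{z-s}{\bar z+s}\right|,\qquad s\in\overline{\mathbb H}.$$

Both sides equal $1$ at $s=0$. Comparing first order terms as $s\downarrow0$ gives

$$2\sum_{z\in Z}\operatorname{Re}\frac1z\le-G'(0)=rR'(0)+L+H'(0)+2\sum_{n=1}^m\frac1{p_n}.$$

Here $H'(0)=\beta L-rR'(0)-2\sum_n\gamma_n/p_n^2$. The right hand side is therefore at most $(1+\beta)L+2\sum_n1/p_n$. The claim follows from $1/\zeta_n>1/p_{n+1}$. $\square$

*Proof of Theorem 4.1.* There are no critical values if $q=0$, so let $M:=\|q\|_1>0$. It suffices to prove (2.3) for the first $k$ critical values $s_1\le\dots\le s_k$. By Proposition 3.2 (iii), there is $\bar s>s_k$ with $a>0$ on $[0,\bar s]$. By Proposition 3.2 (i), $D\ge0$ on $[0,s_1]$. Put

$$L:=\max\{rM/2,\ 1/s_1\}.$$

Then $rR(1/L)=1-D(1/L)/a(1/L)\le1$.

Take $\nu_N$ from Lemma 4.3. For large $N$, we have $a_N>0$ on $[0,\bar s]$. Together with Lemma 3.1, this shows that the first pole of $b_N/a_N$ is at least $\max\{\bar s,2/M\}$. By Hurwitz's theorem, $a_N-rb_N$ has $k$ zeros, counted with multiplicity, that converge to $s_1,\dots,s_k$. We apply Proposition 4.4 to these zeros and let $N\to\infty$ to obtain

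$$\sum_{j=1}^k\frac1{s_j}\le L+\min\Big\{\frac M2,\frac1{\bar s}\Big\}.$$

If $L=rM/2$, this implies (2.3). Otherwise $L=1/s_1$, and hence $\sum_{j=2}^k1/s_j\le1/\bar s<1/s_k$. This forces $k=1$, in which case (2.3) follows from Lemma 3.1.

For optimality, take $q=\varepsilon^{-1}\mathbb 1_{[0,\varepsilon]}$ with $0<\varepsilon<1$, so that $\|q\|_1=1$. Unless $X$ has already diverged, $X(\varepsilon)\le-c-s(1-\varepsilon)$. Every $s>(1-c)/(1-\varepsilon)$ is therefore in Case C. By Proposition 3.2, there is a critical value with $1/s_1\ge(1-\varepsilon)/(1-c)$. $\square$

## 5 Forcings with prescribed critical rates

We now show that summability is the only restriction. Section 5.1 treats arbitrary summable families, and Section 5.2 treats overshooting forcings.

### 5.1 Summable families

**Theorem 5.1.** *Let $-\sqrt\lambda<\mu<0$, and let $(\kappa_j)$ be a nonempty family of positive numbers with finite sum. There is a continuous $g\in\mathscr L$ with $0<g<\lambda$ whose critical rates, with multiplicity, are exactly the $\kappa_j$. It can be chosen such that*

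$$\sum_j\kappa_j\le\frac{\|g\|_1}{\sqrt\lambda+\mu}\le204\Big(\frac{\sqrt\lambda}{|\mu|}\Big)^{3/2}\sum_j\kappa_j.$$

We describe the forcing by $\ell=\frac12\log(1-q)$, regarded as a function of a new time $\tau$ with $d\tau=e^\ell dt$. For $X=-e^v$, the differential equation in (2.2) becomes

$$v'=2s\sinh(v-\ell).\tag{5.1}$$

For bounded continuous $\ell$, equation (5.1) has a bounded solution $v_\ell(\cdot,s)$ on $\mathbb R^+$, because $[\inf\ell,\sup\ell]$ is invariant in backward time. Any two bounded solutions, belonging to $\ell$ and $\tilde\ell$, satisfy

$$\|v_\ell-v_{\tilde\ell}\|_\infty\le\|\ell-\tilde\ell\|_\infty.\tag{5.2}$$

Indeed, once their difference exceeds the right hand side by $\eta>0$, it grows at speed at least $2s\eta$ forever. In particular, $v_\ell$ is unique. Put $\Lambda:=-\log c>0$ and

$$S_\ell(s):=\tanh\frac{v_\ell(0,s)+\Lambda}2=\frac{e^{v_\ell(0,s)}-c}{e^{v_\ell(0,s)}+c}.$$

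We call $\ell$ a *profile* if it is bounded, continuously differentiable and $\ell(0)=-\Lambda$. For $\delta>0$, let $W(\tau):=(1+\delta\tau)^4$ and $\|f\|_W^2:=\int Wf^2$. The next lemma inserts one zero into $S_\ell$. Its first part is the classical transformation mentioned in the introduction.

**Lemma 5.2.** *Let $\ell$ be a profile with $\|\ell'\|_W<\infty$, and let $z>2\delta$. Let $w$ solve*

$$w'=2z\sinh(\ell-w),\qquad w(0)=-\Lambda.$$

*Then $\tilde\ell:=2w-\ell$ is a profile, and:*

*(i) $S_{\tilde\ell}(s)=\dfrac{z-s}{z+s}\,S_\ell(s)$ for all $s>0$.*

*(ii) $\|\tilde\ell'\|_W^2\le\dfrac{z+2\delta}{z-2\delta}\|\ell'\|_W^2$ and $\|\tilde\ell-\ell\|_W\le\dfrac1z\max\{\|\ell'\|_W,\|\tilde\ell'\|_W\}$.*

*Proof.* The function $w$ stays in $[\inf\ell,\sup\ell]$, so $\tilde\ell$ is a profile. Put $d:=\ell-w=w-\tilde\ell$.

(i) A function $v$ solves (5.1) if and only if $T:=\tanh\frac{v-w}2$ solves

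$$T'=2sT\cosh d-\big[(s+z)+(s-z)T^2\big]\sinh d.$$

Likewise, $\tilde v$ solves (5.1) for $\tilde\ell$ if and only if $\tilde T:=\tanh\frac{\tilde v-w}2$ solves

$$\tilde T'=2s\tilde T\cosh d+\big[(s-z)+(s+z)\tilde T^2\big]\sinh d.$$

If $T$ solves the first equation, then $\tilde T=\frac{z-s}{z+s}T$ solves the second. Take $v=v_\ell$. Since $|\tilde T|\le|T|$, the resulting $\tilde v$ is bounded and hence equals $v_{\tilde\ell}$. Evaluation at $\tau=0$ gives (i).

(ii) We have

$$\ell'^2-\tilde\ell'^2=4w'd'=8z(\cosh d-1)',\qquad0\le\cosh d-1\le\tfrac12\sinh^2d=\frac{w'^2}{8z^2}.$$

Multiply the identity by $W$ and integrate by parts over $[0,\tau_1]$. Since $d(0)=0$, $W'\le4\delta W$ and $w'=(\ell'+\tilde\ell')/2$, we find

$$\int_0^{\tau_1}W(\tilde\ell'^2-\ell'^2)\le8z\int_0^{\tau_1}W'(\cosh d-1)\le\frac{2\delta}z\int_0^{\tau_1}W(\ell'^2+\tilde\ell'^2).$$

Rearranging and letting $\tau_1\to\infty$ gives the first estimate. The second follows from $|\tilde\ell-\ell|=2|d|\le2|\sinh d|=|w'|/z$. $\square$

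*Proof of Theorem 5.1.* Let $s_j:=\sqrt\lambda/\kappa_j$ and $\Sigma:=\sum_j1/s_j$. Choose $0<\delta\le1/(68\Sigma)$ and start from

$$\ell_0(\tau):=-\Lambda(1+\delta\tau)^{-2},\qquad\|\ell_0'\|_W^2=4\Lambda^2\delta.$$

We have $S_{\ell_0}>0$ on $(0,\infty)$. Indeed, $(v-\ell_0)'=2s\sinh(v-\ell_0)-\ell_0'$ with $\ell_0'>0$, so a solution with $v(0)\le\ell_0(0)$ is unbounded.

Let $\ell_j$ arise from $\ell_{j-1}$ by Lemma 5.2 with $z=s_j$. Since $\prod_j\frac{s_j-2\delta}{s_j+2\delta}\ge1-4\delta\Sigma$, we have

$$\|\ell_j'\|_W^2\le E^2:=\frac{4\Lambda^2\delta}{1-4\delta\Sigma}\qquad\text{for all }j.$$

For $n<m$, the difference $f:=\ell_m-\ell_n$ thus satisfies $\|f\|_W\le E\sum_{n<j\le m}1/s_j$ and $\|f'\|_W\le2E$. As $W$ is increasing,

$$W(\tau)f(\tau)^2\le2\int_\tau^\infty W|ff'|\le4E^2\sum_{n<j\le m}\frac1{s_j}.$$

Hence the $\ell_j$ converge uniformly to a continuous function $\ell$. For a finite family, $\ell$ is simply the last profile. Taking $n=0$ and using $4E^2\Sigma\le\Lambda^2/4$, we obtain $|\ell-\ell_0|\le|\ell_0|/2$, that is,

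$$\tfrac32\ell_0\le\ell\le\tfrac12\ell_0<0.\tag{5.3}$$

By (5.2) and Lemma 5.2 (i),

$$S_\ell(s)=S_{\ell_0}(s)\prod_j\frac{s_j-s}{s_j+s}.\tag{5.4}$$

Because $\Sigma<\infty$, the product converges locally uniformly in $\mathbb H$. Its zeros, with multiplicity, are exactly the $s_j$.

Now define $t(\tau):=\int_0^\tau e^{-\ell}$ and $q(t(\tau)):=1-e^{2\ell(\tau)}$. Then $q$ is continuous and $0<q<1$. By (5.3) and the convexity of $\sinh$ on $\mathbb R^+$,

$$\|q\|_1=2\int\sinh|\ell|\,d\tau\le\frac{2\sinh(3\Lambda/2)}\delta\le\frac{3(1-c)}{c^{3/2}\delta}.\tag{5.5}$$

The function $X(t(\tau)):=-e^{v_\ell(\tau,s)}$ solves the differential equation in (2.2) and stays below a negative constant. So $\exp(s\int_0^tX)$ is a positive decaying solution of the linear equation, and hence a multiple of $\phi$. It follows that $s_*=\infty$ and, by (3.2),

$$(1-c)D(s)=\phi(0,s)\big(e^{v_\ell(0,s)}+c\big)S_\ell(s).$$

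Thus $D$ is a positive continuous multiple of the product in (5.4), and $g:=\lambda q$ has the prescribed critical rates and multiplicities. The upper bound on $\|g\|_1$ is (5.5) with $\delta=1/(68\Sigma)$. The lower bound is Theorem 4.1. $\square$

Theorems 4.1 and 5.1 together answer Problem 1.

**Corollary 5.3.** *Let $-\sqrt\lambda<\mu<0$. A family of positive numbers is the family of critical rates of some $g\in\mathscr L$ if and only if it is summable. The infimum of $\|g\|_1$ over all such $g$ is comparable to the sum, with constants depending only on $\lambda$ and $\mu$.*

For example, the rates $1,\frac14,\frac19,\dots$ are the critical rates of a single forcing, which alternates between recovery and tipping infinitely often. No forcing in $\mathscr L$ has all of $1,\frac12,\frac13,\dots$ as critical rates.

### 5.2 Overshooting forcings

**Theorem 5.4.** *Let $-\sqrt\lambda<\mu<0$. If $g\in\mathscr L$ overshoots, the number of its critical rates, counted with multiplicity, is finite and odd. Conversely, every subset of $(0,\infty)$ with an odd number of elements is the set of critical rates of an overshooting $g\in\mathscr L$ with $g\ge0$, and all these rates can be taken simple.*

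*Proof.* The first statement follows from $D(0)>0>D(s_*)$, see Proposition 3.2.

For the converse, let $s_1<\dots<s_n$ be the prescribed critical values, with $n$ odd, and fix $\delta:=1/(136\sum_j1/s_j)$. For $\xi\in\mathbb R^n$ near $\xi^0:=(s_1,\dots,s_n)$, the preceding construction with this $\delta$ gives a forcing $q_\xi$ with

$$S_\xi(s):=S_{\ell_0}(s)\prod_{j=1}^n\frac{\xi_j-s}{\xi_j+s}.$$

The function $S_{\ell_0}$ is real analytic, since $e^{v_{\ell_0}(0,s)}=-\phi'(0)/(s\phi(0))$ for the forcing defined by $\ell_0$.

We prepend a short overshoot. Let $q:=2$ on $[0,\varepsilon)$ and $q(t):=q_\xi(t-\varepsilon)$ for $t\ge\varepsilon$. If $\arctan c+s\varepsilon\ge\pi/2$, the solution of (2.2) diverges. Otherwise $X(\varepsilon)=-c_\varepsilon(s)$, where $c_\varepsilon(s):=\tan(\arctan c+s\varepsilon)>c$. In that case, $s$ is critical if and only if $X(\varepsilon)$ lies on the solution $\phi'/(s\phi)$, that is,

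$$S_\xi(s)=\frac{c_\varepsilon(s)-c}{c_\varepsilon(s)+c}.\tag{5.6}$$

The multiplicities also agree, because the Wronskian of $y$ and $\phi$ can be evaluated at time $\varepsilon$ instead of $0$.

The map $\xi\mapsto(S_\xi(s_j))_{j\le n}$ vanishes at $\xi^0$ and has an invertible diagonal Jacobian there. For small $\varepsilon$, the inverse function theorem provides $\xi(\varepsilon)\to\xi^0$ such that (5.6) holds at $s_1,\dots,s_n$.

It remains to exclude other critical values. By Lemma 3.1 and (5.5), there are none below some $s_0\in(0,s_1)$ that is independent of small $\varepsilon$. There are none above $s_n+1$, where the left hand side of (5.6) is negative because $n$ is odd. On $[s_0,s_n+1]$, the difference of the two sides converges in $C^1$ to $S_{\xi^0}$. For small $\varepsilon$, it therefore has exactly $n$ zeros there, all simple. $\square$

## 6 Consequences for the optimal control problem

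Let $\alpha\in\mathscr L$ be an external forcing that tips at rate $1$. A control $u\in\mathscr L$ is *admissible* if $\alpha-u$ does not tip at rate $1$. The optimal control problem (OCP) of [1] is to minimise $\|u\|_2^2$ over admissible controls. For $\mu>0$, it is reformulated in [1, Sec. 4.1] as

$$\min_{g\in\mathscr L}\big\|\alpha-g(\mathcal K(g)\,\cdot)\big\|_2^2,\tag{RCP}$$

where $\mathcal K(g)$ is the unique critical rate. For $\mu<0$, one may try to select one of the critical rates instead, for instance the largest.

**Definition 6.1.** A map $\mathcal K:\mathscr L\to(0,\infty)$ is a *rate selection* if the following holds. If $g$ tips at some rate, then $\mathcal K(g)$ is a critical rate of $g$, and $\mathcal K(g(\theta\,\cdot))=\mathcal K(g)/\theta$ for all $\theta>0$. Otherwise $\mathcal K(g)=1$.

**Corollary 6.2.** *Let $-\sqrt\lambda<\mu<0$ and let $\mathcal K$ be a rate selection. There is $\alpha\ge0$ for which (OCP) has a unique solution, and this solution is not of the form $\alpha-g(\mathcal K(g)\,\cdot)$. If $\mathcal K$ selects the largest critical rate, the ratio of the infima of (RCP) and (OCP) is unbounded over such $\alpha$.*

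The proof uses the square of a ground state as the control, as in the inverse optimal spectral problems of Ilyasov and Valeev [16].

*Proof.* Take a forcing $g^*$ from the proof of Theorem 5.1 with exactly two simple critical rates. It tips at the rates between them. After rescaling time, we may assume that the critical rate not selected by $\mathcal K$ equals $1$.

Let $\phi$ and $D$ belong to $g^*$. Suppose that $h\in\mathscr L$ does not tip at rate $\sqrt\lambda/s$. We apply (3.4) for the forcing $h$ to $f=\phi(\cdot,s)$ and subtract (3.3). With (3.2), this gives

$$\frac{s^2}\lambda\int(g^*-h)\,\phi(\cdot,s)^2\,dt\ge-(1-c)\,s\,\phi(0,s)D(s).\tag{6.1}$$

For $\varepsilon>0$, put $u^*:=\varepsilon\,\phi(\cdot,\sqrt\lambda)^2$ and $\alpha:=g^*+u^*$. The control $u^*$ is admissible. If $u$ is any admissible control, (6.1) with $s=\sqrt\lambda$ and $h=\alpha-u$ gives $\int(u-u^*)u^*\ge0$. Hence $u=0$ is not admissible, and

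$$\|u\|_2^2\ge\|u^*\|_2^2+\|u-u^*\|_2^2.$$

So $u^*$ is the unique solution of (OCP). If $u^*=\alpha-g(\mathcal K(g)\,\cdot)$, then $g^*=g(\mathcal K(g)\,\cdot)$. Definition 6.1 then gives $\mathcal K(g^*)=1$, a contradiction.

Finally, let $\mathcal K$ select the largest critical rate. Then $g^*$ tips at some rate $\kappa>1$, whereas no $h=g(\mathcal K(g)\,\cdot)$ does. For $s=\sqrt\lambda/\kappa$, the right hand side of (6.1) is positive. Hence $\|g^*-h\|_2$ is bounded below by a positive constant independent of $g$ and $\varepsilon$. As $\varepsilon\to0$, the infimum of (RCP) stays away from zero, while $\|u^*\|_2\to0$. $\square$

## 7 Conclusion and outlook

The structure of the critical rates changes exactly at the fold point $\mu=0$. For $-\sqrt\lambda<\mu<0$, every summable family occurs, and its sum obeys the sharp bound previously known for each rate separately. Since all rates above $\tilde{\mathcal K}(g)$ are safe, this does not affect the admissibility of the closed form control of [1]. The exact reformulation, however, cannot be extended by a rate selection.

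Two questions remain open. First, we do not know whether $\|g\|_1$ can be replaced in Theorem 4.1 by the norm of the positive part of $g$. Second, the optimality of the constant comes from a single dominant rate, and the constant in Theorem 5.1 was not optimised. It would be interesting to find the exact least norm for a given family of rates.

## 8 Appendix

*Proof of Lemma 4.2.* Write $\nu=\sum_{j=1}^Jm_j\delta_{t_j}$ with $0<t_1<\dots<t_J$ and $m_j\ne0$. Put $x_j:=sm_j/2$. Between the masses, $\phi$ is a combination of $e^{-st}$ and $e^{st}$. Its coefficient vector is $(1,0)^T$ for $t>t_J$ and $(a,b)^T$ for $t<t_1$. The jump condition $\phi'(t_j-)=\phi'(t_j+)+s^2m_j\phi(t_j)$ gives

$$\binom ab=U_1\cdots U_J\binom10,\qquad U_j:=\begin{pmatrix}1-x_j&-x_je^{2st_j}\\x_je^{-2st_j}&1+x_j\end{pmatrix}.\tag{8.1}$$

Since $\det U_j=1$, the entire functions $a$ and $b$ have no common zeros.

(i) For $s=i\omega$, the number $x_j$ is imaginary. Then $U_j$ preserves the form $|a|^2-|b|^2$. It increases $|a|+|b|$ by a factor of at most $\sqrt{1+|x_j|^2}+|x_j|\le e^{|x_j|}$. Hence $|a|=\cosh\theta$ and $|b|=\sinh\theta$ with $0\le\theta\le|\omega|M/2$. So $|R|=\tanh\theta\le\min\{1,|\omega|M/2\}$.

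(ii) and (iii). Let $s=|s|e^{i\vartheta}$ with $0<\vartheta<\pi/2$. By (3.2), $2a=\phi(0)-\phi'(0)/s$. Dividing (3.3) by $s^2$ and taking imaginary parts, we get

$$\operatorname{Im}\frac{2a\,\overline{\phi(0)}}s=-\frac{\sin\vartheta}{|s|}|\phi(0)|^2-\frac{\sin2\vartheta}{|s|^2}\int|\phi'|^2<0.$$

So $a\ne0$ and $\phi(0)=a(1+R)\ne0$. After division by $|\phi(0)|^2$, we obtain

$$\operatorname{Im}\big(s(1+R)\big)>0,\qquad|1+R|\le\frac2{\sin\vartheta}.\tag{8.2}$$

Since $R(\bar s)=\overline{R(s)}$, all poles in $\mathbb H$ are real. The first inequality in (8.2) forces each of them to be simple, with principal part $\rho/(p-s)$ and $\rho>0$. The second, together with (i), bounds $R$ for $\pi/4\le|\arg s|\le\pi/2$.

Finally, let $s\to\infty$ with $|\arg s|\le\pi/4$. Expand the product (8.1). Apart from the term $\prod_j(1-x_j)$ in $a$, every term of $a$ and $b$ is a polynomial times $e^{-2s\tau}$ with $\tau>0$. Hence $a=\prod_j(1-x_j)+o(1)$ and $b=o(1)$, so $R\to0$. Thus there are only finitely many poles, and (iii) holds. $\square$

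*Proof of Lemma 4.3.* Let $\nu_N:=\sum_{j=1}^{N^2}m_j\delta_{j/N}$ with $m_j:=\int_{(j-1)/N}^{j/N}q$. For every bounded Lipschitz function $f$,

$$\Big|\int f\,d\nu_N-\int fq\,dt\Big|\le\frac{\operatorname{Lip}(f)\|q\|_1}N+\|f\|_\infty\int_N^\infty|q|.\tag{8.3}$$

Let $\psi$ solve (3.1) for $q\,dt$, and let $s$ range over a bounded subset of $\overline{\mathbb H}$. The functions

$$\tau\mapsto\big(1-e^{-2s\max\{\tau-t,0\}}\big)\psi(\tau,s)$$

are bounded and Lipschitz, uniformly in $t$ and $s$. By (8.3), $\psi$ solves (3.1) for $\nu_N$ up to an error bounded by some $\varepsilon_N\to0$. The iteration series then gives $|\psi-\psi_N|\le\varepsilon_Ne^{|s|\|q\|_1}$. Applying (8.3) to $\psi$ and to $e^{-2s\tau}\psi$ yields $a_N\to a$ and $b_N\to b$ uniformly. $\square$

## References

[1] C. Beekmann, K. Lux-Gottschalk, *Optimal control of nonautonomous saddle node bifurcations*, arXiv:2607.10217.

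[2] P. Ashwin, C. Perryman, S. Wieczorek, *Parameter shifts for nonautonomous systems in low dimension: bifurcation- and rate-induced tipping*, Nonlinearity 30 (2017).

[3] P. E. O'Keeffe, S. Wieczorek, *Tipping phenomena and points of no return in ecosystems: beyond classical bifurcations*, arXiv:1902.01796.

[4] I. P. Longo, C. Núñez, R. Obaya, M. Rasmussen, *Rate-induced tipping and saddle-node bifurcation for quadratic differential equations with nonautonomous asymptotic dynamics*, SIAM J. Appl. Dyn. Syst. 20 (2021).

[5] H. Alkhayuon, P. Ashwin, *Weak tracking in nonautonomous chaotic systems*, arXiv:2007.04675.

[6] J. Q. Wang, Y. Zheng, E. G. Altmann, *Fractals in rate-induced tipping*, arXiv:2601.16373.

[7] C. Kuehn, I. P. Longo, *Estimating rate-induced tipping via asymptotic series and a Melnikov-like method*, arXiv:2011.04031.

[8] I. P. Longo, C. Núñez, R. Obaya, *Critical transitions for scalar nonautonomous systems with concave nonlinearities: some rigorous estimates*, arXiv:2304.06417.

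[9] D. Hundertmark, E. H. Lieb, L. E. Thomas, *A sharp bound for an eigenvalue moment of the one-dimensional Schrödinger operator*, Adv. Theor. Math. Phys. 2 (1998).

[10] J. Eckhardt, A. Kostenko, *Trace formulas and inverse spectral theory for generalized indefinite strings*, arXiv:2311.01189.

[11] R. M. Fano, *Theoretical limitations on the broadband matching of arbitrary impedances*, J. Franklin Inst. 249 (1950).

[12] V. E. Zakharov, L. D. Faddeev, *Korteweg–de Vries equation: a completely integrable Hamiltonian system*, Funct. Anal. Appl. 5 (1971).

[13] P. I. Richards, *A special class of functions with positive real part in a half-plane*, Duke Math. J. 14 (1947).

[14] V. E. Adler, A. B. Shabat, *Dressing chain for the acoustic spectral problem*, arXiv:nlin/0604008.

[15] D. Bessis, G. A. Mezincescu, *Design of semiconductor heterostructures with preset electron reflectance by inverse scattering techniques*, arXiv:cond-mat/9903445.

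[16] Y. Sh. Ilyasov, N. F. Valeev, *On nonlinear boundary value problem corresponding to N-dimensional inverse spectral problem*, J. Differential Equations 266 (2019).
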